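\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\renewcommand{\labelitemi}{{\tiny$\blacksquare$}}

\title{\bf On the Exact In-Context Loss of Bilinear Transformers:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilinear feed-forward layer followed by linear self-attention can learn quadratic functions in context. The main theorem of Sun, Jadbabaie and Azizan quantifies this: with $d$ variables and $n$ examples, one such block is said to have loss $((d+2)(d+1)+d)/(2n)$. We first show that this statement cannot be proved as printed, because no block attains that value when $d\ge5$ and $n\ge2$. We then give a short proof of the corrected theorem: their block has loss exactly $d(d^3+18d^2+95d+142)/(4n)$. The proof uses Parseval's identity, the variance of a sample mean, and one polynomial identity. For $d\ge2$ and $n\ge d^2$, no block does better by more than an absolute constant factor. The same viewpoint gives the optimal attention weights in closed form. Finally, we prove their theorem on deep Transformers and block-coordinate descent at full strength, and reduce the required embedding dimension from $2d+1$ to $d+2$.
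\end{abstract}

\section{Introduction}

In \textit{in-context learning} (ICL), a model with fixed weights reads labeled examples of an unknown function and predicts its value at a new point \citep{garg}. For linear functions there is a simple explanation of this ability: a layer of \textit{linear self-attention} can take a gradient step on the least-squares objective of the examples \citep{oswald}.

\citet{sja}, cited below as [SJA] with the numbering of the arXiv version, carried this explanation over to polynomials. Their feed-forward layers compute monomials, and their attention layers regress on these monomials. We take their main theorem to be [SJA, Theorem~2], on which their analysis of the optimal block also rests. It asserts that some single block has, on random quadratic targets, the loss
\begin{equation}\label{eq:claimed}
\frac{(d+2)(d+1)+d}{2n}\in O(d^2/n).
\end{equation}

The mechanism behind this assertion and the rate $1/n$ are correct. Both the constant and its order in $d$ are wrong. We therefore do not prove the printed statement. We disprove it, and prove the exact formula for the same block under the same hypotheses.

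\subsection{Our contributions}

We treat all three theorems in the body of [SJA], without using any result of that paper.
\begin{itemize}
\item In Section~\ref{sec:lower}, we give a lower bound for every block, of any width, which rules out \eqref{eq:claimed}. In Section~\ref{sec:exact}, we give the corrected main theorem. The original argument goes through a six-term expansion of the error and several covariance matrices. Ours reduces the loss to one scalar Gaussian moment, and it does not depend on our other results.
\item In Section~\ref{sec:opt}, we find the optimal attention layer. The estimate in [SJA, Theorem~5] follows, with a better rate, once $n$ exceeds a constant multiple of $d^3$. It fails at $n=d^2$ for large $d$.
\item In Section~\ref{sec:deep}, we prove [SJA, Theorem~7] as stated, and its extension to polynomials with one spare row in place of $d$.
\end{itemize}

\subsection{Related works}

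The closest work is [SJA]. The architecture, the block in Theorem~\ref{thm:main}, the network in Theorem~\ref{thm:deep}, and the multiplication step in Corollary~\ref{cor:poly} are theirs. Their framework has since been used by \citet{tandon} and \citet{wu}. We know of no later proof or correction of their theorems.

Estimating the coefficients of an orthonormal expansion by sample means is the classical projection estimator, and computing its risk by Parseval's identity is standard \citep[Chapter~1]{tsybakov}. \citet{oko} already interpreted linear attention on feed-forward features as estimating Hermite coefficients in this way. Our contribution to the main theorem is the exact evaluation of this risk by the identity \eqref{eq:radial}.

The sign symmetry that reduces general attention weights to sparse ones appears in \citet{ahn}, \citet{mahankali} and [SJA, Appendix~F]. For Gaussian features, closed forms for the optimal layer are given in the first two of these and by \citet{zhang}. Storing regression residuals in the label row is due to \citet{oswald}, and \citet{cheng} gave a kernel version.

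\section{Problem Setting}

\subsection{Prompts and targets}

Let $\phi(x)\in\RR^m$, with $m=\binom{d+2}{2}$, list the monomials of degree at most two in $x=(x[1],\dots,x[d])$, and put $f(x;w)=\inner{w}{\phi(x)}$. Draw $w\sim\mathcal N(0,I_m)$ and $x_1,\dots,x_{n+1}\sim\mathcal N(0,I_d)$ independently, and set $y_i=f(x_i;w)$. For an embedding dimension $\bar d\ge d+1$, the prompt is
\[
Z=\begin{bmatrix}
1&\cdots&1&1\\
x_1&\cdots&x_n&x_{n+1}\\
\mathbf 0&\cdots&\mathbf 0&\mathbf 0\\
y_1&\cdots&y_n&0
\end{bmatrix}\in\RR^{(\bar d+1)\times(n+1)}.
\]
We call the $\bar d-d-1$ rows that start at zero \textit{spare}. At any layer, we write column $i$ as $z_i=(u_i,r_i)$, with features $u_i\in\RR^{\bar d}$ and label entry $r_i\in\RR$.

\subsection{Transformer layers}

A \textit{block} applies the following two layers in order, and a \textit{bilinear Transformer} is a composition of blocks. These are the definitions of [SJA], written column by column.
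\begin{itemize}
\item \textsc{Bilinear layer:} $(u_i,r_i)\mapsto(u_i+W_0u_i\odot W_1u_i,\ r_i)$, where $\odot$ is the entrywise product. In words, the layer adds to each feature a product of two linear forms in the features. The forms can be chosen freely for each row.
\item \textsc{Attention layer:} $z_i\mapsto z_i+\frac1n\sum_{j=1}^n(z_j^\top Qz_i)\,Pz_j$.
\end{itemize}
We call the attention weights \textit{sparse} if $P=\mathrm{diag}(0_{\bar d\times\bar d},1)$ and $Q=\mathrm{diag}(\Gamma,0)$. Such a layer fixes the features and acts by
\begin{equation}\label{eq:sparse}
r_i\ \mapsto\ r_i+\Big\langle u_i,\ \Gamma^\top\,\frac1n\sum_{j=1}^n r_ju_j\Big\rangle .
\end{equation}

\subsection{Learning objective}

The prediction $\hat y$ is the final value of $r_{n+1}$. By convention it estimates $-y_{n+1}$, so the loss is
\[
\cL=\EE\big[(\hat y+y_{n+1})^2\big].
\]
Every random variable below is a polynomial in Gaussian variables, so all expectations are finite.

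\section{Quadratic In-context Learning with One Block}

\subsection{Limitations of a single block}\label{sec:lower}

We begin with the reason that \eqref{eq:claimed} has to be changed.

\begin{proposition}\label{prop:lower}
Let $s=\binom{d+1}{2}$. Every block, with any embedding dimension and any weights, satisfies
\[
\cL\ \ge\ \frac{s(s-1)}{n+s-1}.
\]
If $d\ge5$ and $n\ge2$, this is strictly larger than \eqref{eq:claimed}.
\end{proposition}

For $n\ge d^2$ the bound has order $d^4/n$, so the order $O(d^2/n)$ cannot be recovered by restricting to long prompts. The proof is in Appendix~\ref{app:lower}.

\subsection{The exact loss of the quadratic block}\label{sec:exact}

Let $\bar x$ be the vector $\phi(x)$ with each $x[j]^2$ replaced by $x[j]^2-1$, and let $\Lambda=\EE[\bar x\bar x^\top]$. The following is the corrected main theorem.

\begin{theorem}\label{thm:main}
Let $d,n\ge1$ and $\bar d=\binom{d+2}{2}$. There is a bilinear layer with output features $\bar x$. Followed by sparse attention with $\Gamma=-\Lambda^{-1}$, it forms a block with
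\[
\cL=\frac{d\,(d^3+18d^2+95d+142)}{4n}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, works with the orthonormal features $\psi(x)=\Lambda^{-1/2}\bar x$ and has two steps.

\underline{Step 1:} The block estimates the coefficients of the target in the basis $\psi$ by the sample mean of the vectors $y_i\psi(x_i)$. Its loss is the total variance of this mean, which involves $\psi$ only through $\norm{\psi}^2$.

\underline{Step 2:} The function $\norm{\psi}^2$ is radial:
\begin{equation}\label{eq:radial}
\norm{\psi(x)}^2-1=\tfrac12\big(\norm{x}^4+d\big).
\end{equation}
The required moment can then be read off from homogeneity, with no enumeration of mixed Gaussian moments.

Since predicting zero has loss $O(d^2)$, Proposition~\ref{prop:lower} and Theorem~\ref{thm:main} show that for $d\ge2$ the best loss of one block is $\Theta\big(d^4/(n+d^2)\big)$.

\begin{remark}
The error in [SJA, Appendix~C] occurs at one step. The loss is correctly reduced there to $\frac1n\mathrm{tr}(\Lambda^{-1}\EE_w\Phi)$, where $\Phi=\mathrm{Cov}(y\bar x\mid w)$. The matrix then substituted for $\EE_w\Phi$ is $\EE_w[\xi\xi^\top]$, where $\xi=\EE[y\bar x\mid w]$ is the conditional mean. For $d=1$ the true loss of the block is $64/n$, against the printed $7/(2n)$. For $d=4$ it is $874/n$, against $17/n$.
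\end{remark}

\subsection{The optimal attention layer}\label{sec:opt}

In the basis $\psi$, optimizing the attention layer is an ordinary least-squares problem. Write $y=f(x;w)=\inner{c}{\psi(x)}$, and set
\[
S=\EE[cc^\top],\qquad V=\EE\big[y^2\psi(x)\psi(x)^\top\big]-S .
\]

\begin{theorem}\label{thm:opt}
Fix the bilinear layer of Theorem~\ref{thm:main}. The minimum of $\cL$ over all $P,Q$ is attained by the sparse weights with
\[
\Gamma^\star=-\Lambda^{-1/2}(S+V/n)^{-1}S\Lambda^{-1/2},
\]
and by no other sparse weights. Moreover, with $s=\binom{d+1}{2}$,
\[
\frac{s(s-1)}{20\,d\,(n+s-1)}\ \le\ \norm{\Gamma^\star+\Lambda^{-1}}_F\ \le\ \frac{2025\,d^3}{n}.
\]
\end{theorem}

The distance is therefore $\Theta(d^3/n)$ for $d\ge2$ and $n\ge d^2$. In [SJA, Theorem~5] it is bounded by an explicit quantity of order $\Theta(d^{3/2}/\sqrt n)$. Our upper bound implies that estimate for $n\ge Cd^3$, where $C$ is an absolute constant. Some restriction on $n$ is necessary: at $n=d^2$ the distance has order $d$, while that estimate has order $\sqrt d$. The proof is in Appendix~\ref{app:opt}.

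\section{Deep Bilinear Transformers}\label{sec:deep}

\subsection{Block-coordinate descent on quadratic features}

A narrow network can work on a few monomials at a time. Let
\[
L(w)=\frac1{2n}\sum_{i=1}^n\big(f(x_i;w)+y_i\big)^2 .
\]
Given sets of monomials $b_1,b_2,\dots$, \textit{block-coordinate descent} starts at $w^{(0)}=0$. At step $\ell$ it changes only the coordinates in $b_\ell$, by
\begin{equation}\label{eq:bcd}
w^{(\ell)}_{b_\ell}=w^{(\ell-1)}_{b_\ell}-\eta_\ell\,\nabla_{b_\ell}L\big(w^{(\ell-1)}\big).
\end{equation}
The step sizes $\eta_\ell$ may be scalars or matrices.

\begin{theorem}\label{thm:deep}
Let $j_\ell\in\{1,\dots,d\}$ be congruent to $\ell$ modulo $d$, and let $b_\ell$ consist of the entries of $(1,x,x[j_\ell]\,x)$. For any depth and any step sizes, there is a bilinear Transformer with $\bar d=2d+1$ whose prediction after $\ell$ blocks is $f(x_{n+1};w^{(\ell)})$, for every $\ell$ up to that depth and every prompt.
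\end{theorem}

This is [SJA, Theorem~7], with the explicit sets and matrix step sizes of their Appendix~G. The sets $b_1,\dots,b_d$ cover all monomials. Our proof, in Appendix~\ref{app:deep}, keeps their idea and is shorter because it follows a single column.

\subsection{Higher-order polynomials with one spare row}

Now let $\phi$ list all monomials of degree at most $p$, and define $f$, $L$ and \eqref{eq:bcd} accordingly.

\begin{corollary}\label{cor:poly}
For all $p\ge2$ and $k\ge1$, the conclusion of Theorem~\ref{thm:deep} holds with $\bar d=d+1+k$, for a sequence $b_\ell$ of period $p\big\lceil\binom{d+p-1}{p}/k\big\rceil$ that covers all monomials of degree at most $p$.
\end{corollary}

The case $k=d$ gives [SJA, Corollary~8]. The case $k=1$ shows that $\bar d=d+2$ suffices in every degree, at the cost of a longer period. The proof is in Appendix~\ref{app:poly}.

\section{Conclusion and Future Work}

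The quadratic block of [SJA] is a projection estimator, and its loss is the variance of a sample mean. This gives a short proof of their main theorem with the correct constant. It also shows, together with the lower bound, that one block needs on the order of $d^4$ examples to reach a fixed loss, although $\binom{d+2}{2}$ examples determine the target almost surely. A natural next question is how much depth is needed to close this gap.

\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\paragraph{Step 1: Sparse weights suffice.}
Let $u_i=u(x_i)$ be the output features of the bilinear layer. Write the last row of $P$ as $(\alpha^\top,\beta)$. Write the first $\bar d$ columns of $Q$ as a square matrix $Q_0$ above a row $\gamma^\top$. Since the label entry of the query is zero,
\[
\hat y=\frac1n\sum_{i=1}^n(\alpha^\top u_i+\beta y_i)\,(u_i^\top Q_0+y_i\gamma^\top)\,u_{n+1}.
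\]
The terms linear in the labels form the prediction of the sparse layer with $\Gamma=\beta Q_0+\alpha\gamma^\top$. These terms and $y_{n+1}$ are odd in $w$, while the remaining terms are even. Odd and even functions of $w$ are orthogonal, so deleting the even terms cannot increase $\cL$. We may thus assume that the weights are sparse.

\paragraph{Step 2: Projection onto $s$ monomials.}
Let $h(x)\in\RR^s$ list the monomials $x[j]$ and $x[j]x[k]$ with $j<k$. They are orthonormal, and orthogonal to the other monomials $1$ and $x[j]^2$. Hence $J=\EE[h\phi^\top]$ is the coordinate projection with $J\phi=h$, and $\norm{J}_F^2=s$. Put
\[
g(x)=-\EE[hu^\top]\,\Gamma^\top u(x),\qquad G(x)=g(x)\phi(x)^\top .
\]
By \eqref{eq:sparse}, integrating over the query alone gives
\[
\EE_{x_{n+1}}\big[(\hat y+y_{n+1})\,h(x_{n+1})\big]=\Big(J-\frac1n\sum_{i=1}^nG(x_i)\Big)w .
\]
Apply Bessel's inequality and average over $w$ and the examples. With $t=\inner{J}{\EE G}_F=\EE\inner{g}{h}$, we obtain
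\[
\cL\ \ge\ \EE\Big\|J-\frac1n\sum_{i=1}^nG(x_i)\Big\|_F^2
=s-2t+\frac{n-1}{n}\norm{\EE G}_F^2+\frac1n\,\EE\norm{G}_F^2 .
\]
The Cauchy--Schwarz inequality, applied to the two expressions for $t$, gives
\[
t^2\le s\norm{\EE G}_F^2,\qquad t^2\le\EE\big[\norm{g}^2\norm{h}^2\big]\le\EE\norm{G}_F^2 .
\]
Substituting and minimizing over $t$,
\[
\cL\ \ge\ s-2t+\frac{n+s-1}{ns}\,t^2\ \ge\ s-\frac{ns}{n+s-1}=\frac{s(s-1)}{n+s-1}.
\]

For $n\ge2$, multiplying this bound by $n$ gives at least $2s(s-1)/(s+1)>2s-4$. Multiplying \eqref{eq:claimed} by $n$ gives $s+\frac32d+1$. This is at most $2s-4$ when $d\ge5$, because then $s\ge3d\ge\frac32d+5$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: The loss is a variance.}
The bilinear layer produces $\bar x$ by writing the products $x[j]\,x[k]$ for $j<k$, and $(x[j]-1)(x[j]+1)$, into the spare rows.

The polynomials $1$, $t$, $(t^2-1)/\sqrt2$ are orthonormal for $t\sim\mathcal N(0,1)$, whose first four moments are $0,1,0,3$. By independence, their products over distinct coordinates are orthonormal too. So $\Lambda$ is diagonal with entries $1$ and $2$, and $\psi=\Lambda^{-1/2}\bar x$ is the orthonormal basis
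\[
1,\qquad x[j],\qquad (x[j]^2-1)/\sqrt2,\qquad x[j]x[k]\quad(j<k)
\]
of the polynomials of degree at most two.

Fix $w$ and write $y=f(x;w)=\inner{c}{\psi(x)}$, so that $c=\EE_x[y\psi]$ and $\norm{c}^2=\EE_x[y^2]$. By \eqref{eq:sparse},
\[
\hat y+y_{n+1}=\inner{c-\hat c}{\psi(x_{n+1})},\qquad\text{where }\ \hat c=\frac1n\sum_{i=1}^ny_i\psi(x_i).
\]
The vector $\hat c$ is independent of the query, and is an average of $n$ i.i.d.\ vectors with mean $c$. The loss given $w$ is therefore
\[
\EE\big[\norm{\hat c-c}^2\,\big|\,w\big]=\frac1n\,\EE_x\big[y^2(\norm{\psi}^2-1)\big].
\]

\paragraph{Step 2: Evaluating the variance.}
Identity \eqref{eq:radial} holds because
\[
\sum_jx[j]^2+\frac12\sum_j(x[j]^2-1)^2+\sum_{j<k}x[j]^2x[k]^2=\frac12\big(\norm{x}^4+d\big).
\]
Since $\EE_w[y^2]=\norm{\phi(x)}^2$, averaging over $w$ gives
\[
\cL=\frac1{2n}\,\EE\big[\norm{\phi(x)}^2(\norm{x}^4+d)\big].
\]
If $F$ is a homogeneous polynomial of degree $k$, Gaussian integration by parts and Euler's identity give $\EE[\norm{x}^2F]=\EE[\mathrm{div}(Fx)]=(d+k)\EE F$. Applying this twice gives $\EE[\norm{x}^4F]=(d+k)(d+k+2)\EE F$.

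The homogeneous parts of $\norm{\phi}^2$ are $1$, $\norm{x}^2$ and $\sum_{j\le k}x[j]^2x[k]^2$. Their degrees are $0,2,4$ and their means are $1$, $d$, $d(d+5)/2$. Hence
\begin{align*}
2n\cL&=(d^2+3d)+d\,(d^2+7d+8)+\frac{d(d+5)}2\,(d^2+11d+24)\\
&=\frac{d\,(d^3+18d^2+95d+142)}{2},
\end{align*}
which is the stated formula. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\paragraph{Part 1: The minimizer.}
By Step~1 of Appendix~\ref{app:lower}, it suffices to consider sparse weights. Put $A=-\Lambda^{1/2}\Gamma^\top\Lambda^{1/2}$, and let $\hat c$ be as in Appendix~\ref{app:main}. Then $\hat y=-\inner{A\hat c}{\psi(x_{n+1})}$, so
\[
\cL=\EE\norm{c-A\hat c}^2,\qquad \EE[c\hat c^\top]=S,\qquad \EE[\hat c\hat c^\top]=S+V/n .
\]
Here $V=\EE_w\mathrm{Cov}(y\psi\mid w)\succeq0$, and $S\succ0$ because $w\mapsto c$ is a change of basis. The normal equations have the unique solution $A^\star=S(S+V/n)^{-1}$, which gives $\Gamma^\star$. The minimum loss is $\mathrm{tr}(DS)$, where
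\[
D=I-A^\star=V(nS+V)^{-1}.
\]

\paragraph{Part 2: The distance.}
We have $\Gamma^\star+\Lambda^{-1}=\Lambda^{-1/2}D^\top\Lambda^{-1/2}$ and $I\preceq\Lambda\preceq2I$. The distance in the theorem thus lies between $\frac12\norm{D}_F$ and $\norm{D}_F$.

Centering the squares gives $c=\Lambda^{1/2}(I+N)w$, where $N$ has ones in the row of the constant and the $d$ columns of the squares, and zeros elsewhere. Thus $(I+N)^{-1}=I-N$. On expanding, both $(I+N)(I+N)^\top$ and $(I-N)^\top(I-N)$ have Frobenius norm at most $\sqrt m+2\sqrt d+d\le5d$. Therefore
\[
\norm{S}_F\le10d,\qquad \norm{S^{-1}}_F\le5d .
\]
The lower bound now follows from Proposition~\ref{prop:lower} and $\mathrm{tr}(DS)\le10d\norm{D}_F$.

For the upper bound we use Gaussian hypercontractivity \citep[Chapter~5]{janson}: a polynomial $F$ of degree at most two in a standard Gaussian vector satisfies $\EE F^4\le81(\EE F^2)^2$. With Cauchy--Schwarz, it gives for every unit vector $a$
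\[
a^\top Va\le\sum_{k=1}^m\EE\big[\phi_k^2\inner{a}{\psi}^2\big]\le81\,\EE\norm{\phi}^2=81\cdot\frac{d^2+7d+2}{2}\le405d^2 .
\]
Since $0\prec(nS+V)^{-1}\preceq S^{-1}/n$, we conclude that $\norm{D}_F\le\norm{V}_{\mathrm{op}}\norm{S^{-1}}_F/n\le2025d^3/n$. \qed

\section{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

We use sparse attention throughout, so only bilinear layers change the features and only attention layers change the label entries.

\paragraph{Step 1: The features.}
Let the $\ell$th bilinear layer add $(x[j_\ell]-x[j_{\ell-1}])\,x$ to the $d$ spare rows, where $x[j_0]$ is read as $0$. The sum telescopes, so the features after this layer are $u=(1,x,x[j_\ell]\,x)$. In particular, there is a fixed matrix $R_\ell$ that selects coordinates so that $R_\ell u=\phi_{b_\ell}(x)$.

\paragraph{Step 2: The labels.}
Take $\Gamma_\ell^\top=-R_\ell^\top\eta_\ell R_\ell$. We claim that after $\ell$ blocks, every label entry $r_i$ equals its initial value plus $f(x_i;w^{(\ell)})$. This holds for $\ell=0$. If it holds for $\ell-1$, then
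\[
\frac1n\sum_{j=1}^nr_j\,\phi_{b_\ell}(x_j)=\nabla_{b_\ell}L\big(w^{(\ell-1)}\big).
\]
By \eqref{eq:sparse} and \eqref{eq:bcd}, the next attention layer adds to $r_i$ the amount
\[
\inner{\phi_{b_\ell}(x_i)}{-\eta_\ell\nabla_{b_\ell}L\big(w^{(\ell-1)}\big)}=f(x_i;w^{(\ell)})-f(x_i;w^{(\ell-1)}).
\]
This proves the claim. The theorem is the case $i=n+1$, where the initial value is zero. \qed

\section{Proof of Corollary~\ref{cor:poly}}\label{app:poly}

Step~2 of Appendix~\ref{app:deep} requires only that the monomials of $b_\ell$ occur among the features of block $\ell$. Keep the features $(1,x)$ fixed. A spare row holding $v$ can be changed in one layer in either of two ways:
\[
v+1\cdot(x[j]-v)=x[j],\qquad v+v\cdot(x[j]-1)=v\,x[j].
\]
Whatever it held before, the row can therefore run through the initial subproducts of any monomial $x[i_1]\cdots x[i_p]$, with $i_1\le\dots\le i_p$, in $p$ layers. Every nonconstant monomial of degree at most $p$ is such a subproduct, as one sees by padding it with factors $x[d]$.

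Divide the $\binom{d+p-1}{p}$ monomials of degree $p$ into $k$ lists of length $\lceil\binom{d+p-1}{p}/k\rceil$, repeating some if necessary. Let each spare row cycle through one list, and let $b_\ell$ be the set of distinct monomials among the features of block $\ell$. This sequence has the stated period and covers every monomial. \qed

\end{document}
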